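# THE ERROR OF EPSILON SADDLE POINTS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

In scalar convex programming, the primal part of an ε-saddle point is a 2ε-solution. We ask what remains of this fact for the vector valued Lagrangian. The problems considered are convex and finite dimensional, with continuous data on a compact domain and at least two objectives. The vector ε is interior to the ordering cone.

Near a smooth nondegenerate solution where all of finitely many scalar constraints are active, the fact fails for most saddle points, in the sense of volume. We give sharp asymptotic bounds for the distribution of the error, and the limit law for the standard cones. Without any smoothness, the fact survives in a topological form: a point whose strict multipliers form a contractible set is a 2ε-solution.

## CONTENTS

1. Introduction
2. Saddle Points and Their Error
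3. Sums Near the Boundary of a Cone
4. Random Saddle Points
5. The Set of Multipliers
6. Conclusion
7. References

## 1. INTRODUCTION

Approximate solutions of vector problems go back to S. S. Kutateladze [1] and P. Loridan [2]. Their saddle point theory, with positive operators as multipliers, is due to I. Vályi [3], [4], and parallels the scalar theory of J. J. Strodiot, V. H. Nguyen and N. Heukemes [5]. The parallel breaks at one place. By Theorem 2.2 of [3], an ε-saddle point $(x,R)$ yields an $(\varepsilon-Rg(x))$-solution. Vályi points out that the term $Rg(x)$ ranges over an unbounded set, so that the scalar bound $2\varepsilon$ cannot be inferred. Later authors, such as J. Dutta and V. Vetrivel [6] and C. Gutiérrez, L. Huerga and V. Novo [7], work with other notions of approximate solution or saddle point.

We keep the original notion and ask how large the error really is. Are the bad saddle points exceptional, and can the multipliers tell the good points from the bad ones? We know of no earlier treatment of either question.

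Write $\varepsilon=\tau e$, with $e$ interior to the ordering cone. Choose an ε-saddle point uniformly at random near a regular solution with $k$ scalar constraints, all active (Definition 4.1). Theorem 4.1 shows that, for $0<\beta<1$ and $\tau\to0$, the probability of an error at most $\tau^\beta$ lies asymptotically between
$$(1-\beta)^k\qquad\text{and}\qquad 1-\beta .$$
This holds for every ordering cone in dimension $m\ge2$. Thus, in the limit, at least half of these saddle points are not even $\sqrt\tau\,e$-solutions. The first value is the limit for every cone with a facet, in particular for the Pareto cone. The second is the limit for Lorentz and semidefinite cones of dimension at least three. These limits do not depend on the functions defining the problem.

Theorem 5.1 answers the second question for an arbitrary constraint cone. The multipliers that work at a feasible point with some error smaller than $\tau$ form a set that is empty, homotopy equivalent to $S^{m-2}$, or contractible. In the last case the point is a 2ε-solution.

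Several tools are borrowed. The function $\delta$ below is, up to signs, the scalarization of C. Gerth and P. Weidner [8]. Rank one multipliers are a standard device [9], and Pareto sets are treated as manifolds as in C. Hillermeier [10]. The role of tightened constraints goes back to H. Everett [11]. A contrast between polytopes and smooth bodies, governed by cap volumes, is familiar from I. Bárány and D. G. Larman [12].

## 2. SADDLE POINTS AND THEIR ERROR

Let $X,Y,Z$ be finite dimensional, with $\dim X=d$ and $\dim Y=m=n+1\ge2$. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, with nonempty interior. Their duals are $C^+$ and $K^+$, and $L^+$ is the cone of linear maps $R$ with $RK\subset C$.

Let $\Delta\subset X$ be compact and convex. Let $f:\Delta\to Y$ and $g:\Delta\to Z$ be continuous, and assume that
$$\mathcal L(x,\nu)=\langle w,f(x)\rangle+\langle\lambda,g(x)\rangle$$
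is convex in $x$ for every $\nu=(w,\lambda)\in C^+\times K^+$. Put
$$F=\{x\in\Delta:g(x)\in-K\},\qquad \Phi(x,R)=f(x)+Rg(x).$$
We fix $e\in\operatorname{int}C$ and take $\varepsilon=\tau e$, $\tau>0$.

**Definition 2.1.**

A vector $y\in H$ is *ε-minimal* in $H\subset Y$ if $(y-\varepsilon-C)\cap H\subset\{y-\varepsilon\}$. The ε-maximal vectors are defined symmetrically. A point $x\in F$ is an *ε-solution* if $f(x)$ is ε-minimal in $f(F)$. A pair $(x,R)\in\Delta\times L^+$ is an *ε-saddle point* if $\Phi(x,R)$ is ε-minimal in $\Phi(\Delta,R)$ and ε-maximal in $\Phi(x,L^+)$.

By Theorem 2.1 of [3], the ε-maximality condition says exactly that $x\in F$ and $-Rg(x)\notin\varepsilon+(C\setminus\{0\})$.

Let $B=\{w\in C^+:\langle w,e\rangle=1\}$ and $B^\circ=B\cap\operatorname{int}C^+$, and put
$$\delta(y)=\min_{w\in B}\langle w,y\rangle=\max\{t:y-te\in C\}.$$
This function is concave, positively homogeneous and $C$-monotone, and $\delta(y+te)=\delta(y)+t$.

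**Definition 2.2.**

For $x\in F$ and $R\in L^+$, the *errors* are
$$E(x)=\max_{x'\in F}\delta\big(f(x)-f(x')\big),\qquad E_\Phi(x,R)=\max_{x'\in\Delta}\delta\big(\Phi(x,R)-\Phi(x',R)\big).$$

A feasible $x$ is an ε-solution if $E(x)<\tau$, and only if $E(x)\le\tau$. Likewise, $(x,R)$ is an ε-saddle point if
$$E_\Phi(x,R)<\tau\quad\text{and}\quad\delta(-Rg(x))<\tau,\tag{2.1}$$
and only if the corresponding weak inequalities hold.

The gap $\gamma_x(\nu)=\mathcal L(x,\nu)-\min_\Delta\mathcal L(\cdot,\nu)$ is nonnegative and jointly continuous. It is convex and positively homogeneous in $\nu$.

**Proposition 2.1.**

*For $x\in F$, $u=-g(x)$ and $R\in L^+$,*
$$E_\Phi(x,R)=\min_{w\in B}\gamma_x(w,R^*w),\qquad E(x)=\inf_{B\times K^+}\big(\gamma_x(w,\lambda)+\langle\lambda,u\rangle\big),$$
$$\inf_{B\times K^+}\gamma_x=\max\{\delta(f(x)-f(x')):x'\in\Delta,\ g(x')\in g(x)-K\}.$$

**Proof.**

Write $\gamma_x$ as a maximum over $x'\in\Delta$. The function maximized is continuous, concave in $x'$ and affine in the dual variables, and $\Delta$ is compact. The minimax theorem [13] lets us interchange the two operations. Finally, $\inf_{\lambda\in K^+}\langle\lambda,z\rangle$ is $0$ for $z\in K$ and $-\infty$ otherwise. ∎

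For a simple example take $\Delta=[-1,1]$, $f(x)=(-x,-x)$, $g(x)=x$, $K=\mathbb R_+$, $C=\mathbb R^2_+$ and $e=(1,1)$. The worst feasible point is $x=-1$. Yet together with $R=(2,0)^T$ it is an ε-saddle point for every $\tau>0$.

## 3. SUMS NEAR THE BOUNDARY OF A CONE

With $k$ scalar constraints, $-Rg(x)$ is a sum of $k$ elements of $C$. This section measures the $k$-tuples whose sum passes the second test in (2.1).

Fix $w_*\in B^\circ$. For $y\in C$ write $|y|=\langle w_*,y\rangle$, and let $d\mu=|y|^{-n}dy$. Let $h$ be a positive continuous function on $(C\setminus\{0\})^k$, homogeneous of degree zero in each of its $k$ arguments. Put
$$\Gamma=\{(y_1,\dots,y_k)\in C^k:\delta(y_1+\dots+y_k)<1\}.$$

On $\ker w_*$ the function $\varphi=-\delta$ is sublinear and positive away from $0$. Put $p(z)=z+\varphi(z)e\in\partial C$ and $S=\{z\in\ker w_*:\varphi(z)=1\}$. Every $y\in C$ off the ray through $e$ is uniquely of the form
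$$y=2^lp(q)+se,\qquad l\in\mathbb R,\quad q\in S,\quad s=\delta(y)\ge0 .$$
We call $l$ the *level* of $y$. Let $dq$ be the finite measure on $S$ for which $dz=2^{nl}dl\,dq$ when $z=2^lq$. Since $|y|=2^l+s$, we have, with a suitable normalization of $dz$,
$$d\mu=(1+s2^{-l})^{-n}\,dl\,dq\,ds .$$

On $\Gamma$ all $s_j<1$, and lowering any level keeps a point in $\Gamma$. The measure $\mu$ is finite on bounded sets, so
$$I(T)=\int_{\Gamma\cap\{\max_jl_j\le T\}}h\,d\mu^k$$
is finite.

At almost every $z\in\ker w_*$ the function $\delta$ has a gradient $v(z)\in B$. It is homogeneous of degree zero, it is also the gradient at each point $z+te$, and $\langle v(z),p(z)\rangle=0$. Define
$$G(l)=\sum_{i=1}^k\int_Sdq\int_{\{l_j\le l,\ j\ne i\}}h|_{y_i=p(q)}\,\Big(1-\sum_{j\ne i}\langle v(q),y_j\rangle\Big)_+\prod_{j\ne i}d\mu(y_j).$$
For $k=1$ there is no inner integral. The function $G$ is finite, positive and nondecreasing on $[0,\infty)$.

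**Theorem 3.1.**

*As $T\to\infty$, we have $I(T)\sim\int_0^TG(l)\,dl$, and $I(T+t)\sim I(T)$ for each fixed $t$. For $0<\theta<1$,*
$$\theta^k\le\liminf\frac{I(\theta T)}{I(T)}\le\limsup\frac{I(\theta T)}{I(T)}\le\theta .$$

**Proof.**

Write $o_\Lambda(1)$ for quantities that tend to zero as $\Lambda\to\infty$, uniformly in $T$. If $l_i\ge\Lambda$ and $s_i<1$, we may replace $(1+s_i2^{-l_i})^{-n}$ by $1$, and the argument $y_i$ of $h$ by $p(q_i)$. This changes the integrand by a factor $1+o_\Lambda(1)$. We call it *freezing* the index $i$.

*Step 1: the bound $\theta^k$.* Split $\Gamma$ according to the set $J$ of indices with $l_j>\Lambda$, and freeze these indices. Fix all variables except $(l_j)_{j\in J}$. The integrand on $(\Lambda,T]^J$ is then a constant times the indicator of a set that is closed under lowering coordinates. The homothety with centre $(\Lambda,\dots,\Lambda)$ and ratio $\theta$ maps this set into itself. Hence
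$$I\big(\Lambda+\theta(T-\Lambda)\big)\ge(1-o_\Lambda(1))\,\theta^kI(T).$$
Applying this with a slightly smaller $\theta$ gives $\liminf I(\theta T)/I(T)\ge\theta^k$. Letting $\theta\uparrow1$ gives $I(T+t)\sim I(T)$.

*Step 2: a lower estimate by $G$.* Consider the part of $\Gamma$ where $l_i$ is the largest level and $l_i\ge\Lambda$, and freeze $i$. Put $z=2^{l_i}q_i$ and $r=\sum_{j\ne i}y_j$. Integration in $s_i$ gives
$$\big(1-\delta(p(z)+r)\big)_+\ \ge\ \big(1-\langle v(z),r\rangle\big)_+ .\tag{3.1}$$
Summing over $i$, we obtain $I(T)\ge(1-o_\Lambda(1))\int_\Lambda^TG$. In particular $I(T)\to\infty$.

*Step 3: one level dominates.* Fix $\Lambda$, and call a point *separated* if, for some $i$,
$$l_i\ge l_0+\Lambda,\qquad\text{where } l_0=\max(\{0\}\cup\{l_j:j\ne i\}).$$
We claim that the other points contribute $o(I(T))$.

Let $\Lambda'>0$. The points with all levels at most $\Lambda+\Lambda'$ contribute an amount bounded in $T$. At any remaining nonseparated point, the largest level $l_i$ exceeds $\Lambda+\Lambda'$, and some other level $l_j$ lies in $(l_i-\Lambda,l_i]$. Keep all variables except $l_j$ fixed. Then the whole interval $l_j\in[0,\Lambda']$ also lies in $\Gamma$, and the values of the integrand for $l_j\ge0$ are comparable up to a fixed factor. So these points contribute at most $\mathrm{const}\cdot(\Lambda/\Lambda')I(T)$. Let $T\to\infty$ and then $\Lambda'\to\infty$.

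*Step 4: averaging reverses (3.1).* On the separated part with dominant index $i$, freeze $i$ and fix the $y_j$ with $j\ne i$. What remains is
$$\int_{2^{l_0+\Lambda}\le\varphi(z)\le2^T}\big(1-\delta(p(z)+r)\big)_+\,\rho(z)\,dz,\qquad \rho(z)=\varphi(z)^{-n}h|_{y_i=p(z)}.\tag{3.2}$$
Let $\zeta=\sum_{j\ne i}2^{l_j}q_j$ be the component of $r$ in $\ker w_*$. By Fubini's theorem, for almost every $z$ the gradient $v(z+t\zeta)$ exists for almost every $t$. For such $z$,
$$\delta(p(z)+r)=\int_0^1\langle v(z+t\zeta),r\rangle\,dt .$$
Jensen's inequality therefore gives
$$\big(1-\delta(p(z)+r)\big)_+\le\int_0^1\big(1-\langle v(z+t\zeta),r\rangle\big)_+dt .$$

For each $t$, substitute $z'=z+t\zeta$ in (3.2). We have $\|z'-z\|\le\mathrm{const}\cdot2^{-\Lambda}\varphi(z)$. Thus $\rho(z)\le(1+o_\Lambda(1))\rho(z')$, and $2^{l_0}\le\varphi(z')\le2^{T+1}$ for large $\Lambda$. Integrating over the $y_j$ and summing over $i$, we bound the separated part by $(1+o_\Lambda(1))\int_0^{T+1}G$.

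Steps 2–4 and $I(T+1)\sim I(T)$ prove that $I(T)\sim\int_0^TG$. Since $G$ is nondecreasing, $\int_0^{\theta T}G\le\theta\int_0^TG$. This is the last assertion. ∎

**Definition 3.1.**

A *facet* of $C$ is a face of dimension $m-1$. We call $C$ *round* if there is $\alpha>0$ such that, uniformly in $v\in B$ and $t>0$,
$$\operatorname{vol}\{y\in C:\|y\|\le1,\ \langle v,y\rangle\le t\}\le\mathrm{const}\cdot t^{1+\alpha}.$$

Polyhedral cones have facets. The Lorentz cone with $m\ge3$ is round, and so is the cone of positive semidefinite $N\times N$ matrices with $N\ge2$. Indeed, each $v\in B$ dominates an extreme element of $C^+$ whose norm is bounded below. After an orthogonal symmetry of the cone, one coordinate of $y$ is then $O(t)$. This forces $m-2$, respectively $N-1$, further coordinates to be $O(\sqrt t)$.

**Proposition 3.1.**

*(a) If $k=1$ or $C$ is round, then $I(T)/T$ has a finite positive limit.*

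*(b) If $k\ge2$, then $I(T)/T^k$ has a finite limit, which is positive exactly when $C$ has a facet.*

**Proof.**

(a) For $k=1$ the function $G$ is constant. If $C$ is round, scaling gives
$$\mu\{y:2^{i-1}<|y|\le2^i,\ \langle v,y\rangle\le1\}\le\mathrm{const}\cdot2^{-i\alpha}.$$
So $\mu\{y:\langle v,y\rangle\le1\}$ is bounded uniformly in $v\in B$. Hence $G$ is bounded and has a positive limit. Apply Theorem 3.1.

(b) We have $\langle v(q),y_j\rangle=s_j+2^{l_j}\langle v(q),p(q_j)\rangle$. The points with some $l_j<0$ contribute $O(l^{k-2})$ to $G(l)$. In the rest substitute $l_j=l\theta_j$ with $0<\theta_j\le1$. By dominated convergence,
$$\frac{G(l)}{l^{k-1}}\to\frac1{k!}\sum_i\int_{S^k}h\big(p(q_1),\dots,p(q_k)\big)\,\mathbf 1\big[\langle v(q_i),p(q_j)\rangle=0\ \text{for all }j\big]\,dq_1\cdots dq_k .$$
A proper face of $C$ corresponds to a subset of $S$ of positive measure exactly when it is a facet. On the relative interior of a facet, $v$ exposes that facet. The assertion follows from Theorem 3.1. ∎

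## 4. RANDOM SADDLE POINTS

In this section $Z=\mathbb R^k$ and $K=\mathbb R^k_+$, with $k\ge1$.

**Definition 4.1.**

A point $x_*\in\operatorname{int}\Delta$ is a *regular solution* if $f$ and $g$ are of class $C^2$ near $x_*$, $g(x_*)=0$, and there is $\nu_*=(w_*,\lambda_*)\in B^\circ\times\operatorname{int}K^+$ such that:

(i) the kernel of $(w,\lambda)\mapsto Df(x_*)^*w+Dg(x_*)^*\lambda$ is the line through $\nu_*$;

(ii) the Hessian $H_*$ of $\mathcal L(\cdot,\nu_*)$ at $x_*$ is positive definite.

These are rank, strict complementarity and second order conditions of the usual kind. They can be met for every $C$ and $k$. For example, on the unit ball of $\ker w_*\times\mathbb R^k$, take $x_*=0$ and
$$f(z,t)=z+\Big(\tfrac12\|z\|^2+\tfrac12\|t\|^2-\sum_jt_j\Big)e,\qquad g(z,t)=t .$$

Let $U$ be a sufficiently small open ball centred at a regular solution $x_*$. It is fixed before $\tau$ tends to zero. Denote the columns of $R$ by $c_j$, and put
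$$u=-g(x),\qquad y_j=u_jc_j,\qquad\text{so that}\quad -Rg(x)=\sum_jy_j .$$
Let $A_\tau$ be the set of $(x,R)\in(U\cap F)\times L^+$ with $E_\Phi(x,R)\le\tau$.

**Proposition 4.1.**

*For small $\tau$, the image of Lebesgue measure on $A_\tau$ under $(x,R)\mapsto y=(y_1,\dots,y_k)$ is $\tau^{(d-n)/2}h_\tau\,d\mu^k$. The functions $h_\tau$ are uniformly bounded and vanish outside a fixed bounded set. There is a function $h$ as in Section 3 such that*
$$h_\tau(y)-h(y)\to0\qquad\text{as}\quad \tau+\max_j|y_j|\to0 .$$
*The same holds, with the same $h$, if $A_\tau$ is defined by the strict inequality.*

**Proof.**

*Coordinates.* For $\nu\in B\times K^+$ near $\nu_*$, the implicit function theorem and convexity show that $\mathcal L(\cdot,\nu)$ has a unique minimizer $\bar x(\nu)$, of class $C^1$ in $\nu$. Its derivative at $\nu_*$ is
$$(\omega,\eta)\mapsto-H_*^{-1}(Df^*\omega+Dg^*\eta),\qquad\langle\omega,e\rangle=0,$$
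which is injective by (i). Let $V$ be a complement of its range, so that $\dim V=d-n-k$. Then
$$x=\bar x(w,\lambda)+\xi,\qquad\xi\in V,$$
defines a $C^1$ chart near $x_*$.

By (i), $Dg(x_*)$ is onto, so $\partial u/\partial\lambda=Dg\,H_*^{-1}Dg^*$ is invertible at $x_*$. We may therefore use $(w,u,\xi)$ as coordinates in a small box, with $\lambda=\lambda(w,u,\xi)$. We take $\overline U$ inside this box. The map $w\mapsto x^0(w)$, giving the point with coordinates $(w,0,0)$, is a $C^1$ immersion through $x_*$. For small $U$ it is transversal to $\partial U$, so $x^0(w)\notin\partial U$ for almost all $w$.

*Localization.* Suppose that $x_i\to x_*$ and $\gamma_{x_i}(\nu_i)\to0$, where $\nu_i\in B\times K^+$. Any limit point of $\nu_i/\|\nu_i\|$ is a zero of $\gamma_{x_*}$, hence a positive multiple of $\nu_*$ by (i). The normalization in $B$ gives $\nu_i\to\nu_*$.

So, for $U$ and $\tau$ small, the conditions $x\in U$ and $\gamma_x(\nu')\le\tau$ force $\nu'$ to be close to $\nu_*$. There Taylor's formula gives
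$$\gamma_x(\nu')=\tfrac12\big\langle\bar H(x-\bar x(\nu')),\,x-\bar x(\nu')\big\rangle,\tag{4.1}$$
where $\bar H$ is an average of Hessians of $\mathcal L(\cdot,\nu')$ on the segment from $\bar x(\nu')$ to $x$. These are uniformly positive definite. As the chart is bi-Lipschitz, both $\xi$ and $\nu'-(w,\lambda)$ are $O(\sqrt\tau)$.

For $(x,R)\in A_\tau$, Proposition 2.1 supplies such a $\nu'$ of the form $(w',R^*w')$. Since $w'$ is close to $w_*\in\operatorname{int}C^+$ and $c_j\in C$, the operator $R$ is uniformly bounded. Consequently
$$\xi=O(\sqrt\tau),\qquad w'-w=O(\sqrt\tau),\qquad\eta:=R^*w-\lambda=O(\sqrt\tau).\tag{4.2}$$

*Change of variables.* Write $c_j=(\lambda_j+\eta_j)b_j$, where $b_j\in C$ and $\langle w,b_j\rangle=1$. Then $y_j=\sigma_jb_j$ with $\sigma_j=(\lambda_j+\eta_j)u_j$.

For fixed $w,\xi$ and small $\eta$, the map $u\mapsto\sigma$ has derivative close to $\operatorname{diag}\lambda_*$. It is thus a diffeomorphism whose image contains a fixed neighbourhood of $0$, and it preserves the signs of the coordinates. In polar coordinates over the slice $\langle w,b\rangle=1$ we have
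$$dc_j=(\lambda_j+\eta_j)^n\,d\eta_j\,db_j,\qquad dy_j=\sigma_j^n\,d\sigma_j\,db_j .$$
Therefore
$$dx\,dR=J\,dw\,d\xi\,d\eta\prod_j\langle w,y_j\rangle^{-n}dy_j,$$
where $J=J(w,u,\xi,\eta)$ is continuous, positive and bounded. The pair $(\xi,\eta)$ has $d-n$ coordinates. Substituting $(\xi,\eta)=\sqrt\tau(\xi',\eta')$ gives
$$h_\tau(y)=\int\prod_j\Big(\frac{|y_j|}{\langle w,y_j\rangle}\Big)^nJ\;\mathbf 1\big[x\in U,\ E_\Phi(x,R)\le\tau\big]\,dw\,d\xi'\,d\eta'.$$
By (4.2) the integration is over a fixed bounded set. This proves the bound on $h_\tau$. Its support is bounded because $u$ and $R$ are.

*The limit.* Let $\tau\to0$ and $y\to0$ along a sequence for which each $y_j/|y_j|$ converges, to $\hat y_j$ say. Fix $w,\xi',\eta'$. Then $x\to x^0(w)$ and $(w,\lambda)\to\nu^0=(w,\lambda(w,0,0))$. Also $R$ tends to the operator $R_0$ with columns $\lambda_j(w,0,0)\,\hat y_j/\langle w,\hat y_j\rangle$.

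By (4.2), only weights $w'=w+\sqrt\tau\,\omega$ with bounded $\omega$ matter, and for these
$$R^*w'=\lambda+\sqrt\tau(\eta'+R^*\omega).$$
By (4.1), uniformly for bounded $\omega$,
$$\tau^{-1}\gamma_x(w',R^*w')\to\tfrac12\big\|\xi'-D\bar x(\nu^0)(\omega,\eta'+R_0^*\omega)\big\|_{H^0}^2 ,$$
where $H^0$ is the Hessian of $\mathcal L(\cdot,\nu^0)$ at $x^0(w)$.

The vector inside the norm depends linearly and bijectively on $(\xi',\eta',\omega)$. Minimizing over $\omega$ thus gives a positive definite quadratic form $Q(\xi',\eta')$, which is continuous in $(w,\hat y)$. The indicator above converges almost everywhere to $\mathbf 1[x^0(w)\in U,\ Q\le1]$, and so does its version with the strict inequality. By dominated convergence, $h_\tau(y)$ tends to
$$h(\hat y)=\int_{x^0(w)\in U}J(w,0,0,0)\prod_j\langle w,\hat y_j\rangle^{-n}\operatorname{vol}\{Q\le1\}\,dw .$$
This function is positive and continuous. The set of directions $\hat y$ is compact, so the convergence is uniform. ∎

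**Proposition 4.2.**

*There are $\kappa_1,\kappa_2>0$ such that, for small $\tau$ and $(x,R)\in A_\tau$,*
$$\kappa_1\max_j|y_j|\le E(x)\le\tau+\kappa_2\max_j|y_j| .$$

**Proof.**

With $w'$ as above, Proposition 2.1 gives $E(x)\le\tau+\langle w',\sum_jy_j\rangle$. This is the upper bound.

By (i), the range of $(Df(x_*),Dg(x_*))$ is the annihilator of $\nu_*$. Since $\lambda_{*j}>0$, there is $a_j\in X$ with
$$Df(x_*)a_j=-e,\qquad Dg_i(x_*)a_j=-1\quad(i\ne j).$$
Let $x\in U\cap F$ and $t=\kappa u_j$, where $\kappa$ is a small fixed constant. Then $x+ta_j$ is feasible, and $\delta(f(x)-f(x+ta_j))\ge t/2$. Hence $E(x)\ge\kappa u_j/2$. As $R$ is bounded, $|y_j|\le\mathrm{const}\cdot u_j$. ∎

We can now state the main result.

**Theorem 4.1.**

*Let $m\ge2$ and $K=\mathbb R^k_+$, and let $U$ be a sufficiently small ball about a regular solution. For small $\tau$, the $\tau e$-saddle points $(x,R)$ with $x\in U$ form a set of finite positive volume. Let $P_\tau$ be the uniform distribution on this set, and put $T=\log_2(1/\tau)$. The following hold as $\tau\to0$, for each $0<\beta<1$.*

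*(a) For every cone $C$,*
$$(1-\beta)^k\le\liminf P_\tau\{E(x)\le\tau^\beta\}\le\limsup P_\tau\{E(x)\le\tau^\beta\}\le1-\beta .$$

*(b) If $C$ has a facet, then $P_\tau\{E(x)\le\tau^\beta\}\to(1-\beta)^k$.*

*(c) If $C$ is round or $k=1$, then $P_\tau\{E(x)\le\tau^\beta\}\to1-\beta$.*

*(d) The probability $\pi_\tau$ that $x$ is a 2ε-solution satisfies*
$$\mathrm{const}\cdot T^{-k}\le\pi_\tau\le\mathrm{const}\cdot T^{-1}.$$
*It has the order $T^{-1}$ in case (c). For $k\ge2$ it has the order $T^{-k}$ if and only if $C$ has a facet.*

**Proof.**

The saddle points form a Borel set, since the failure of ε-minimality is described by a projection of a σ-compact set. This set lies between those given by the strict and the weak form of (2.1). Proposition 4.1 applies to both, and the hypersurface $\delta(\sum_jy_j)=\tau$ is null.

Replace $y$ by $y/\tau$. The second condition in (2.1) becomes membership in $\Gamma$, and the measure $\mu^k$ contributes a factor $\tau^k$. Let $l$ be the largest level of the vectors $y_j/\tau$. We measure volumes in units of $\tau^{k+(d-n)/2}$.

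For fixed $0<\theta<1$ and $t\in\mathbb R$, the saddle points with $l\le\theta T+t$ have volume $(1+o(1))I(\theta T)$, by Proposition 4.1 and Theorem 3.1. Those with $l\le T-\Lambda$ have volume $(1+o_\Lambda(1)+o(1))I(T-\Lambda)$. All the others have $l\le T+\mathrm{const}$, so their volume is
$$O\big(I(T+\mathrm{const})-I(T-\Lambda)\big)=o(I(T)).$$
The total volume is therefore asymptotic to $I(T)$.

By Proposition 4.2, the ratio $E(x)/\tau$ lies between constant multiples of $2^l$ and $1+2^l$. For small $\tau$, the event $E(x)\le\tau^\beta$ thus lies between two events of the form $l\le(1-\beta)T\pm\mathrm{const}$. It follows that
$$P_\tau\{E(x)\le\tau^\beta\}=\frac{I((1-\beta)T)}{I(T)}+o(1).$$
Theorem 3.1 gives (a), and Proposition 3.1 gives (b) and (c).

If $E(x)\le2\tau$, then $l$ is bounded above by a constant. Conversely, if $\max_j|y_j|/\tau$ is below a small constant, then $y/\tau\in\Gamma$ and $E(x)<2\tau$. Hence $\pi_\tau$ has the order $1/I(T)$. Now (d) follows from Theorem 3.1 and Proposition 3.1. ∎

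## 5. THE SET OF MULTIPLIERS

A single multiplier thus says little about the error. We show that all the multipliers of a point together determine it within a factor of two. Here $K$ is arbitrary again, and only the assumptions of Section 2 are used.

Fix $x\in F$ and put $u=-g(x)$.

**Definition 5.1.**

The set $M_\tau(x)$ of *strict multipliers* consists of those $R$ for which $(x,R)$ is a $\tau'e$-saddle point for some $0<\tau'<\tau$. Equivalently, it consists of the $R\in L^+$ that satisfy (2.1). We also put
$$\tau_0(x)=\inf_{B\times K^+}\gamma_x,\qquad\tau_1(x)=\inf_{B\times K^+}\max\{\gamma_x(w,\lambda),\langle\lambda,u\rangle\}.$$

By Proposition 2.1, $\tau_0(x)$ is the error of $x$ in the tightened problem with constraint $g(x')\in g(x)-K$, and
$$\tau_0(x)\le\tau_1(x)\le E(x)\le2\tau_1(x).\tag{5.1}$$

**Theorem 5.1.**

*Let $m\ge2$, $x\in F$ and $\tau>0$. The set $M_\tau(x)$ is*

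*(a) empty if $\tau\le\tau_0(x)$;*

*(b) homotopy equivalent to the sphere $S^{m-2}$ if $\tau_0(x)<\tau\le\tau_1(x)$;*

*(c) contractible if $\tau>\tau_1(x)$.*

*In particular, $M_\tau(x)$ is contractible whenever $E(x)<\tau$. If it is contractible, then $x$ is a 2ε-solution.*

**Proof.**

Part (a) follows from Proposition 2.1. Let $\tau>\tau_0(x)$. Since $B^\circ$ is dense in $B$, the convex set
$$N=\{(w,\lambda)\in B^\circ\times K^+:\gamma_x(w,\lambda)<\tau\}$$
is nonempty. Put
$$\Pi=\{(w,\lambda,c):(w,\lambda)\in N,\ c\in C,\ \langle w,c\rangle=1,\ \langle\lambda,u\rangle\delta(c)<\tau\}.$$

*The homotopy type of $\Pi$.* Each $c\in C$ with $\langle w,c\rangle=1$ can be written as
$$c=te+(1-t)\frac{p(q)}{\langle w,p(q)\rangle},\qquad t=\delta(c)\in[0,1],\quad q\in S,$$
with $p$ and $S\cong S^{m-2}$ as in Section 3. The point $q$ is unique unless $t=1$. Thus $(t,q)$ ranges over the topological cone on $S$, and $\Pi$ is the subset of the product of $N$ with this cone on which $\langle\lambda,u\rangle t<\tau$.

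If $\tau\le\tau_1(x)$, then $\langle\lambda,u\rangle\ge\tau$ on $N$, so $t<1$ on $\Pi$. Decreasing $t$ to $0$ is a deformation retraction of $\Pi$ onto $N\times S$.

If $\tau>\tau_1(x)$, choose $(w_0,\lambda_0)\in N$ with $\langle\lambda_0,u\rangle<\tau$. Move $(w,\lambda)$ along a segment to this point, keeping $(t,q)$ fixed. The inequality is linear in $\lambda$ and holds at both ends, so we stay in $\Pi$. The fibre over $(w_0,\lambda_0)$ is the whole cone, which is contractible.

*Maps between $\Pi$ and $M_\tau(x)$.* Let $\psi(w,\lambda,c)$ be the operator $z\mapsto\langle\lambda,z\rangle c$. Its adjoint sends $w$ to $\lambda$, so $\psi$ maps $\Pi$ into $M_\tau(x)$.

For $R\in M_\tau(x)$, the weights $w$ with $(w,R^*w)\in N$ form a nonempty convex set. Each of them also works for all nearby $R$. A partition of unity therefore gives a continuous choice $w(R)$. Put
$$\lambda(R)=R^*w(R),\qquad\sigma=\langle w(R),Ru\rangle,\qquad\kappa=(\tau/2-\sigma)_+,\qquad c(R)=\frac{Ru+\kappa e}{\sigma+\kappa}.$$
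If $\sigma\ge\tau/2$, then $\sigma c(R)=Ru$. Otherwise $\sigma\delta(c(R))\le\sigma<\tau$. In both cases $\chi(R)=(w(R),\lambda(R),c(R))$ belongs to $\Pi$.

*The maps are homotopy inverses.* Every operator $R_t$ on the segment from $R$ to $\psi\chi(R)$ is positive and satisfies $R_t^*w(R)=\lambda(R)$. Hence $E_\Phi(x,R_t)<\tau$. If $\sigma\ge\tau/2$, then $R_tu=Ru$. Otherwise $\delta(R_tu)\le\sigma<\tau$. So the segment lies in $M_\tau(x)$, and $\psi\chi$ is homotopic to the identity.

Conversely, let $R=\psi(w,\lambda,c)$ and $w_t=(1-t)w+tw(R)$. The path
$$\big(w_t,\ \langle w_t,c\rangle\lambda,\ c/\langle w_t,c\rangle\big)$$
stays in $\Pi$. Indeed, its first two components are $(w_t,R^*w_t)\in N$, and the product in the last condition defining $\Pi$ is constant along it. If $\sigma\ge\tau/2$, the path ends at $\chi(R)$. Otherwise its endpoint differs from $\chi(R)$ only in the third component, and the last condition holds for every value of that component. Linear interpolation of the third component then completes a homotopy from the identity to $\chi\psi$.

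This proves (b) and (c). The final assertions follow from (5.1), because spheres are not contractible. ∎

With the convention $S^{-1}=\emptyset$, the statement for $m=1$ is the scalar theorem: a point that is not a 2ε-solution has no strict multiplier. For $m=2$, such a point has either no strict multipliers or exactly two components of them. In the example of Section 2, at $x=-1$,
$$M_\tau(x)=\{(r_1,r_2)\ge0:\ \max_i r_i>1-\tau/2,\ \min_i r_i<\tau\}.$$
Its two components merge when $\tau$ exceeds $\tau_1(x)=2/3$, while $E(x)=1$.

## 6. CONCLUSION

The loss of accuracy noted in [3] is the typical behaviour near a regular solution. There the error of a random $\tau e$-saddle point is a random power of $\tau$. For cones with a facet, the exponent is asymptotically the minimum of $k$ independent uniform variables on $[0,1]$. For round cones it is asymptotically uniform. The scalar bound $2\varepsilon$ is recovered when the existence of a multiplier is replaced by the contractibility of the set of strict multipliers.

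For cones that are neither round nor have a facet, we have not decided whether a limit law always exists, or which laws between the two bounds occur. Inactive constraints and constraint cones other than $\mathbb R^k_+$ are covered by Theorem 5.1 but not by Theorem 4.1.

## 7. REFERENCES

1. KUTATELADZE, S. S., *Convex ε-Programming*, Soviet Mathematics Doklady, Vol. 20, pp. 391–393, 1979.
2. LORIDAN, P., *ε-Solutions in Vector Minimization Problems*, Journal of Optimization Theory and Applications, Vol. 43, pp. 265–276, 1984.
3. VÁLYI, I., *Epsilon Solutions and Duality in Vector Optimization*, Working Paper WP-87-43, IIASA, Laxenburg, 1987.
4. VÁLYI, I., *Approximate Saddle-Point Theorems in Vector Optimization*, Journal of Optimization Theory and Applications, Vol. 55, pp. 435–448, 1987.
5. STRODIOT, J. J., NGUYEN, V. H., HEUKEMES, N., *ε-Optimal Solutions in Nondifferentiable Convex Programming and Some Related Questions*, Mathematical Programming, Vol. 25, pp. 307–328, 1983.
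6. DUTTA, J., VETRIVEL, V., *On Approximate Minima in Vector Optimization*, Numerical Functional Analysis and Optimization, Vol. 22, pp. 845–859, 2001.
7. GUTIÉRREZ, C., HUERGA, L., NOVO, V., *Scalarization and Saddle Points of Approximate Proper Solutions in Nearly Subconvexlike Vector Optimization Problems*, Journal of Mathematical Analysis and Applications, Vol. 389, pp. 1046–1058, 2012.
8. GERTH, C., WEIDNER, P., *Nonconvex Separation Theorems and Some Applications in Vector Optimization*, Journal of Optimization Theory and Applications, Vol. 67, pp. 297–320, 1990.
9. SAWARAGI, Y., NAKAYAMA, H., TANINO, T., *Theory of Multiobjective Optimization*, Academic Press, 1985.
10. HILLERMEIER, C., *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*, Birkhäuser, Basel, 2001.
11. EVERETT, H., *Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources*, Operations Research, Vol. 11, pp. 399–417, 1963.
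12. BÁRÁNY, I., LARMAN, D. G., *Convex Bodies, Economic Cap Coverings, Random Polytopes*, Mathematika, Vol. 35, pp. 274–291, 1988.
13. SION, M., *On General Minimax Theorems*, Pacific Journal of Mathematics, Vol. 8, pp. 171–176, 1958.
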